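# Learning from One-Bit Similarity-Confidence and Confidence-Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-confidence and confidence-difference are real-valued weak labels on data pairs. Combining them is believed to help, but the known error bounds have the same order as for a single label, and they require calibrated annotators and the class prior. We study annotators who only report whether each quantity exceeds a threshold. The thresholds, the class prior, and the instance-dependent noise law are all unknown. Neither answer alone determines the class posterior, or in general even the Bayes classifier. We prove that the two answers together can determine the entire posterior, up to its unit of measurement. When the posterior values cover a sufficiently wide range, one ratio $\lambda$ of the thresholds decides the outcome. For $0<\lambda<2$ and bounded noise, the minimax error from $n$ pairs is $1/n$ up to a logarithm, the same as with exact soft labels. The only exceptions are $\lambda=2\cos(\pi/q)$ with $q=3,4,\dots$, where it is $n^{-2/3}$. For $\lambda=0$ and $\lambda\ge2$, consistent learning is impossible. We also obtain the optimal exponents under Tsybakov noise, and a model-free guarantee for a limited set of instances.

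## 1. Introduction

When class labels are hard to collect, a classifier can be trained from judgments about pairs of instances. Similarity-Confidence (Sconf) learning (Cao et al., 2021) uses the probability that two instances share a class. Confidence-Difference (ConfDiff) classification (Wang et al., 2023) uses the difference between their probabilities of being positive. Tate et al. (2025) attached both labels to the same pairs. Their hypothesis was that weak labels of different kinds supply complementary information, which matters most when instances are scarce.

Their experiments support this hypothesis, but their error bound does not separate two labels from one. In their setting the confidences are exact real numbers and the class prior is known, so ConfDiff already suffices. The setting also asks much of the annotator. A person may be able to say that two patients probably have the same condition, or that one is clearly at higher risk. Reporting the corresponding probabilities is much harder.

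We therefore keep one bit of each label: whether it exceeds a fixed threshold, which the learner does not know. Only the more likely answer to each question is assumed to be meaningful. In this setting the hypothesis holds in a strong form. Each label is insufficient, while the two together recover the real-valued posterior as fast as exact soft labels do.

The main findings are the following. Section 3.2 shows when learning is impossible. Section 3.3 proves that a score which nearly reproduces both answers is close to the posterior. Section 3.4 derives an estimation error bound, and Section 3.5 gives matching lower bounds. Section 3.6 treats a limited set of instances. Table 1 summarizes the rates in terms of
$$\lambda=\frac{2\theta}{\sqrt{|2\sigma-1|}},$$
where $\sigma$ and $\theta$ are the thresholds for Sconf and ConfDiff.

*Table 1. Minimax posterior error from $n$ pairs, up to logarithms, under bounded noise and the assumptions of Section 3.1.*

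| One-bit labels | Threshold ratio | Error |
|---|---|---|
| Either one alone | any | does not vanish |
| Both | $0<\lambda<2$, not of the form $2\cos(\pi/q)$ | $n^{-1}$ |
| Both | $\lambda=2\cos(\pi/q)$, $q=3,4,\dots$ | $n^{-2/3}$ |
| Both | $\lambda=0$, $\lambda\ge2$, or $\sigma=1/2$ | does not vanish |

The interaction between the labels has a concrete source. On a suitable scale, one threshold links a confidence $z$ to $z+\lambda$, and the other links it to $\pm1/z$. Either map alone commutes with many distortions of the scale. Together they generate a continued-fraction algorithm, which magnifies every distortion until it contradicts the answers.

## 2. Related Works and Preliminaries

This section fixes notation and reviews the closest earlier results.

### 2.1. Ordinary Binary Classification Setting

Let $(x,y)\in\mathcal X\times\{-1,+1\}$ follow an unknown distribution $p$, and put
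$$u(x)=2p(y=+1\mid x)-1 .$$
Let $R$ be the 0–1 risk and $R^*$ the Bayes risk. The Bayes classifier is $\operatorname{sign}u$, and every score $v$ satisfies
$$R(\operatorname{sign}v)-R^*\le\mathbb E|u(x)-v(x)|.\tag{1}$$

### 2.2. Sconf, ConfDiff, and SconfConfDiff Classification

Pairs $(x,x')$ are drawn from $p(x)p(x')$. Writing $u=u(x)$ and $u'=u(x')$, the similarity-confidence $s$ and the confidence-difference $c$ satisfy
$$2s-1=uu',\qquad 2c=u'-u.$$
Cao et al. (2021), Wang et al. (2023), and Tate et al. (2025) construct unbiased risk estimators from $s$, from $c$, and from both. They prove $O_p(n^{-1/2})$ bounds without assuming a correct model. The robustness bound of Tate et al. (2025) contains the mean absolute error of the reported confidences, which does not vanish under rounding.

Hard pairwise labels have been studied for comparisons (Feng et al., 2021), for similarities (Bao et al., 2022), and for both (Tate et al., 2026). These works specify how the answers are generated, and they aim at a classifier.

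### 2.3. Threshold Judgments and Expanding Maps

A thresholded difference is a semiorder (Luce, 1956). The non-uniqueness of its numerical representation is classical. Other methods that recover real values from binary answers have access to more than fixed thresholds:

- Ordinal embedding compares distances with one another (Kleindessner and von Luxburg, 2014; Ellenberg and Jain, 2019).
- One-bit matrix completion uses a known noise law (Davenport et al., 2014).
- One-bit calibration queries use many chosen thresholds (Plaud et al., 2026).

Our estimator is a form of maximum score estimation (Manski, 1975). Identification through orbits of maps appears in D'Haultfœuille and Février (2015).

The values $2\cos(\pi/q)$ come from Hecke (1936). He showed that they are the only $\lambda\in(0,2)$ for which $z+\lambda$ and $-1/z$ generate a discrete group. Rosen (1954) introduced the associated continued fractions. Our proofs use the expansion strategy that goes back to Sullivan; see Deroin et al. (2009), who also explain how non-expandable points obstruct it. Here the maps are available only on a bounded range, $\lambda$ is unknown, and the relations hold only approximately and on average. The new step is a sharp stability bound under these conditions.

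## 3. The Proposed Method and Analysis

We define the data, state the results, and defer all proofs to Appendix A.

### 3.1. One-Bit SconfConfDiff Data

The annotator has thresholds $\sigma\in(0,1)$ and $\theta\in[0,1)$. Put $\tau=2\sigma-1$ and $t=2\theta$, so that $\lambda=t/\sqrt{|\tau|}$ when $\tau\ne0$. The *clean answers* are
$$A^*=\mathbf 1[s>\sigma]=\mathbf 1[uu'>\tau],\qquad B^*=\mathbf 1[c>\theta]=\mathbf 1[u'-u>t].$$
We observe i.i.d. data $\{(x_i,x_i'),A_i,B_i\}_{i=1}^n$, where $A_i,B_i\in\{0,1\}$ are noisy versions of the clean answers.

Let $K\ge1$. A distribution on $[-1,1]$ is *$K$-regular* if it is supported on an interval and has a density between $1/K$ and $K$ there. We use three assumptions.

**(A1) Regularity.** The law of $u(x)$ is $K$-regular, and its support $I$ contains $[-\rho,\rho]$.

**(A2) Noise.** There are $\beta>0$ and $\gamma\ge0$ such that every measurable set $Z$ of pairs satisfies
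$$\mathbb E\big[(1-2\,\mathbb P(A\ne A^*\mid x,x'))\,\mathbf 1_Z\big]\ge\beta\,\mathbb P(Z)^{1+\gamma},$$
and the same holds for $B$.

**(A3) Range.** Either $\rho\ge L_0\sqrt{|\tau|}$, where $L_0$ is the absolute constant of Lemma A.1, or $\lambda<1$ and $\rho(1-\lambda)>\sqrt{|\tau|}$.

Assumption (A2) is the condition of Tsybakov (2004). The case $\gamma=0$ covers arbitrary instance-dependent flip rates bounded away from $1/2$. The case $\gamma=1$ covers unknown increasing response curves that cross $1/2$ at the threshold with positive slope. The errors in the two answers may be dependent.

As an example of (A3), ask whether the chance of a common class exceeds 60%, and whether $x'$ is more likely to be positive than $x$ by over ten percentage points. Then $\lambda\approx0.45$, and (A3) holds if the posterior values fill $[0.09,0.91]$.

Replacing $(u,\tau,t)$ by $(ku,k^2\tau,kt)$ with $k>0$ changes no answer. Hence the most we can recover is
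$$\frac{u(x)}{t}=\frac{p(y=+1\mid x)-1/2}{\theta},$$
the posterior in units of the annotator's threshold. For a score $v$ with candidate threshold $t'>0$, define
$$\operatorname{Err}(v,t')=\mathbb E\left|\frac{v(x)}{t'}-\frac{u(x)}{t}\right|.$$
If $\theta$ is known, $1/2+\theta v/t'$ estimates the posterior itself, with $L^1$ error $\theta\operatorname{Err}(v,t')$.

### 3.2. When Learning Is Impossible

**Theorem 3.1.** *Let $\rho<1$ and $K\ge4$. In each case below, there are a marginal $p(x)$ and two functions $u_0,u_1$ satisfying (A1) whose observed clean answers agree on every pair.*

*(a) Only $B$ is observed, or only $A$ is observed and $\tau\neq0$. The two functions have the same class prior and different Bayes classifiers.*

*(b) Both are observed, $\tau\ne0$, and $\lambda=0$ or $\lambda\ge2$. The two functions have different Bayes classifiers.*

*(c) Both are observed and $\tau=0$. The two functions are not proportional.*

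Thus a single label fails even with known thresholds, a known class prior, and no noise.

### 3.3. Stability of One-Bit SconfConfDiff

From now on $\tau\ne0$ and $0<\lambda<2$. Call $\lambda$ *resonant* if $\lambda=2\cos(\pi/q)$ for an integer $q\ge3$. Put
$$\kappa=\begin{cases}2/3&\text{if }\lambda\text{ is resonant},\\ 1&\text{otherwise.}\end{cases}$$
For a score $v:\mathcal X\to[-1,1]$ and thresholds $(\tau',t')\in[-1,1]\times(0,2]$, define the disagreement
$$D(v,\tau',t')=\mathbb P\big(\mathbf 1[v(x)v(x')>\tau']\ne A^*\big)+\mathbb P\big(\mathbf 1[v(x')-v(x)>t']\ne B^*\big).$$
Call $v$ *$(K,\varepsilon)$-regular* if the distribution function of $v(x)$ is uniformly within $\varepsilon$ of that of a $K$-regular law.

**Theorem 3.2.** *Assume (A1) and (A3). There is $C=C(\tau,t,\rho,K)$ with the following property. If $0<\varepsilon\le1/C$, the score $v$ is $(K,\varepsilon)$-regular, and $D(v,\tau',t')\le\varepsilon$, then*
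$$\operatorname{Err}(v,t')\le C\varepsilon^{\kappa}.$$

This is the central result. It assumes no smoothness or structure of $u$ and $v$ as functions of $x$, and the candidate thresholds are arbitrary.

### 3.4. Estimation Error Analysis

Let $\mathcal G$ be a class of scores with values in $[-1,1]$, under the usual measurability conditions. Let $d\ge2$ bound the VC dimensions of the three families
$$\{v(x)v(x')>\tau'\},\qquad\{v(x')-v(x)>t'\},\qquad\{v(x)\in J\},$$
where $v\in\mathcal G$, the thresholds, and the interval $J$ vary. We call $d$ the complexity of $\mathcal G$. For $n\ge2$ and $\delta\in(0,1)$, put
$$r_n=\frac{d\log n+\log(2/\delta)}{n},\qquad h_n=C_1Kr_n,$$
where $C_1$ is a sufficiently large absolute constant.

Call $v$ *spread* if some subinterval of $[-1,1]$ contains $v(x_1),\dots,v(x_n)$ and can be partitioned into cells such that:

- each cell is an interval with length in $[h_n,2h_n]$;
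- each cell contains a fraction between $h_n/(4K)$ and $5Kh_n$ of these $n$ values.

The proposed estimator $(\hat v,\hat\tau,\hat t)$ minimizes the number of wrongly predicted answers,
$$\sum_{i=1}^n\Big(\big|A_i-\mathbf 1[v(x_i)v(x_i')>\tau']\big|+\big|B_i-\mathbf 1[v(x_i')-v(x_i)>t']\big|\Big),$$
over spread $v\in\mathcal G$ and $(\tau',t')\in[-1,1]\times(0,2]$. It does not use $\sigma$, $\theta$, $\beta$, $\gamma$, or the class prior.

**Theorem 3.3.** *Assume (A1)–(A3) and $u\in\mathcal G$. There is $C=C(\tau,t,\rho,K,\beta,\gamma)$ such that, if $r_n\le1/C$, then with probability at least $1-\delta$,*
$$\operatorname{Err}(\hat v,\hat t)\le C\,r_n^{\kappa/(1+2\gamma)}\qquad\text{and}\qquad R(\operatorname{sign}\hat v)-R^*\le C\,r_n^{\kappa/(1+2\gamma)}.$$

### 3.5. Optimality of the Rates

**Theorem 3.4.** *Let $\rho<1$, $K\ge4$, $\beta\le1/2$, and $n\ge d\ge d_0$, where $d_0$ is an absolute constant. For each bound below there is a class $\mathcal G$ of complexity at most $d$ with the following property. Every estimator of $u/t$ has at least this $L^1$ error with probability at least $1/8$, for some $u\in\mathcal G$ and some distribution satisfying (A1) and (A2). The constant $c_1>0$ does not depend on $n$ or $d$.*

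*(a) For every $\lambda$: $\;c_1(d/n)^{1/(1+2\gamma)}$.*

*(b) For resonant $\lambda$: $\;c_1n^{-2/(3(1+2\gamma))}$.*

*Both bounds hold even if the thresholds and the marginal are known. For $\gamma=0$ they hold with noise-free answers, and (a) holds even if $u(x_i)$ and $u(x_i')$ are revealed exactly.*

Hence the exponent of $n$ in the posterior bound of Theorem 3.3 is optimal for every $\lambda\in(0,2)$. For non-resonant $\lambda$, the dependence on $d$ is optimal too. In that case, under bounded noise, two bits per pair attain the minimax rate of exact soft labels up to a logarithm.

### 3.6. Learning with Limited Instances

If the same instances can be compared many times, no model class is needed. Here $n$ counts instances, and $r_n$ and $h_n$ are computed with $d=2$.

**Corollary 3.5.** *Assume (A1) and (A3). Let $x_1,\dots,x_n$ be i.i.d., with clean answers given for all ordered pairs of distinct indices. There is $C=C(\tau,t,\rho,K)$ such that, if $r_n\le 1/C$, the following holds with probability at least $1-\delta$. Some spread vector $(v_1,\dots,v_n)$ and thresholds $(\tau',t')$ reproduce all the answers, and every such choice satisfies*
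$$\frac1n\sum_{i=1}^n\left|\frac{v_i}{t'}-\frac{u(x_i)}{t}\right|\le C\,r_n^{\kappa}.$$

Thus yes/no answers alone assign accurate soft labels to the instances, without using their features.

## 4. Conclusion

We proved that similarity-confidence and confidence-difference are complementary when each is reduced to one uncalibrated bit. Either label alone leaves the posterior undetermined. Together, on a sufficiently wide range, they determine it up to scale exactly when $0<\lambda<2$, and we found the optimal convergence exponent for every such ratio. The results also bear on how the questions should be posed: the similarity threshold should differ from $1/2$, and the difference threshold should be small but positive. Efficient algorithms and multi-class versions remain open.

## Impact Statement

This work is theoretical. One practical consequence is that coarse pairwise answers should not be assumed to hide individual risk scores.

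## A. Proof of Section 3

The *slopes* of a function are its difference quotients. The *normalized scale* is obtained by dividing confidences by $\sqrt{|\tau|}$. On this scale the clean answers are $\mathbf 1[zz'>\operatorname{sign}\tau]$ and $\mathbf 1[z'-z>\lambda]$.

### A.1. Proof of Theorem 3.1

Fix $\rho_1\in(\max\{\rho,1/2\},1)$. Let $x$ be uniform on $\mathcal X=[-\rho_1,\rho_1]$, and put $u_0(x)=x$ and $u_1(x)=x+e(x)$. Both satisfy (A1) if $e$ is uniformly small and $u_1$ has slopes in $[1/2,2]$. If $e(0)\ne0$, their Bayes classifiers differ on an interval.

**Parts (a) and (c), and $\lambda=0$.** Take $e$ smooth and small in $C^1$ norm. The answer $B^*$ is unchanged if $e$ is $t$-periodic, which is no restriction when $t=0$. If $\tau\ne0$, then $A^*$ is unchanged when $e$ is supported in $(-|\tau|,|\tau|)$, because any pair with a member there has $|uu'|<|\tau|$ under both functions.

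In either family we can choose $e(0)\neq0$ and $\int_{\mathcal X}e=0$. This proves (a) and the case $\lambda=0$ of (b). For (c), take a $t$-periodic $e$ that vanishes near $0$ but not on all of $\mathcal X$.

**Part (b) with $\lambda\ge2$.** Use the normalized scale, and let $J(z)=\operatorname{sign}(\tau)/z$. Choose an integer $k_0$ with $M:=k_0\lambda+1>1/\sqrt{|\tau|}$, and put $W_0=(-1/M,1/M)$.

Since $\lambda\ge2$, the maps $z\mapsto J(z+k\lambda)$ with $0<|k|\le k_0$ send $(-1,1)$ injectively to disjoint subsets of $\{1/M<|z|<1\}$. Therefore the images of $W_0$ under distinct compositions of these maps, including the empty one, are disjoint subintervals of $(-1,1)$. Their translates by $\lambda\mathbb Z$ are also disjoint.

On $W_0$, let $\phi$ be a Möbius map close to the identity that fixes both endpoints and moves $0$. Transport it to all the other intervals by conjugation, and let $\phi$ be the identity elsewhere. Each conjugate has the same two endpoint derivatives, and its derivative is monotone in between. Hence all slopes of $\phi$ are close to $1$.

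By construction, $\phi$ commutes with translation by $\lambda$, so it preserves $B^*$. It fixes $\pm1/M$ and $\pm M$. It also commutes with $J$ on $\{1/M<|z|<M\}$, because $J$ permutes the intervals that meet this set. This preserves $A^*$ when $|z|>1/M$. When $|z|\le1/M$, both $|zz'|$ and $|\phi(z)\phi(z')|$ are below $1$, so $A^*$ is again preserved. Rescaling $\phi$ gives $u_1$. ∎

### A.2. Proof of Theorem 3.2

Let $T(z)=z+\lambda$, $S(z)=-1/z$, and $E=TS$. A *word* is a finite sequence of the letters $T,T^{-1},S$, composed from right to left.

- A word is *positive* if it contains $T$ and does not contain $T^{-1}$.
- Given $L$, a word is *admissible at $z$* if $z$ and all its successive images lie in $(-L,L)$. This is an open condition on $z$.

**Lemma A.1.** *There is an absolute constant $L_0$ such that, under (A3), one can choose $\eta\in(0,1)$ and $L\in(1+\lambda,\rho/\sqrt{|\tau|})$ with the following properties. Put $\Omega=[\eta,\eta+\lambda]$. Put $\Omega_0=[\eta,\lambda-\eta]$ if $\lambda$ is resonant, and $\Omega_0=\Omega$ otherwise.*

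*(a) For each $w\in\Omega_0$, some positive word $g$ is admissible at $w$ and satisfies $g'(w)>1$ and $g(w)<\eta$.*

*(b) If $\lambda=2\cos(\pi/q)$, then $\eta\le1/10$. The word $E^q$ is the identity map and is admissible on $[\lambda+1,\lambda+2]$. The word $E^{q-2}T$ is the map $U(z)=z/(1+\lambda z)$ and is admissible on $[-\eta,\eta]$.*

*Proof.* Under the second alternative of (A3), choose $\eta<1-\lambda$ and $L$ with $1/\eta<L<\rho/\sqrt{|\tau|}$. Then $\Omega\subset(0,1)$, and $g=E$ works. No $\lambda<1$ is resonant.

Under the first alternative, let $\eta$ be a small absolute constant, $L=2/\eta$, and $L_0=3/\eta$. We may assume $\lambda\ge1/2$, since otherwise the second alternative holds too. All implicit constants in this proof are absolute.

*Descent.* The polynomial $N(z)=z^2-\lambda z+1$ is positive. It satisfies $N(\lambda-z)=N(z)$ and $N(Ez)=N(z)/z^2$. Hence
$$(E^m)'(z)=N(E^mz)/N(z).\tag{2}$$
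For $z>0$ we have $z-Ez\ge2-\lambda$. Starting from $w\in\Omega$, apply $E$ until the first value $w^\downarrow=E^jw$ below $\eta$. This word is admissible. By (2), it proves (a) whenever $w^\downarrow<\lambda-w$, and in particular whenever $w\le\lambda-\eta$. The only remaining case is
$$|w-\lambda|\le\eta,\qquad|w^\downarrow|\le\eta.\tag{3}$$

*An angular coordinate.* Write $\lambda=2\cos\alpha$ and $Q=\pi/\alpha>2$, so that resonance means $Q\in\mathbb Z$. The function
$$\zeta(\xi)=\cos\alpha+\sin\alpha\cot(\xi\alpha)$$
is $Q$-periodic and decreases from $+\infty$ to $-\infty$ on $(0,Q)$. It satisfies
$$E\zeta(\xi)=\zeta(\xi+1),\quad\zeta(1)=\lambda,\quad\zeta(Q-1)=0,\quad\zeta'=-\frac{\alpha}{\sin\alpha}N(\zeta).$$
For $y>0$, the coordinate of $\lambda+y$ is therefore
$$\xi(y)=\frac{\sin\alpha}{\alpha}\int_y^\infty\frac{dr}{r^2+\lambda r+1}\in(0,1).$$
On $[1/20,20]$, this function is bi-Lipschitz and bounded away from $0$ and $1$, uniformly in $\lambda$.

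Suppose that $q$ is an integer with $q-Q=O(\eta)$, and let $y\in[1/10,10]$. The coordinates $\xi(y)+i$ for $0\le i\le q$ stay an absolute distance from $Q\mathbb Z$, so the corresponding points are $O(1)$. For small $\eta$, the word $E^q$ is thus admissible at $\lambda+y$, and
$$E^q(\lambda+y)=\lambda+y^+,\qquad E^{q-1}(\lambda+y)=-1/y^+,\qquad\text{where }\ \xi(y^+)=\xi(y)+q-Q.\tag{4}$$

*The resonant case.* Take $q=Q$. Then $E^q$ is the identity, and $E^{q-2}T=ST^{-1}S=U$. For $|z|\le\eta$, the points $E^iTz$ with $0\le i\le q-2$ have coordinates in $[1-O(\eta),Q-1+O(\eta)]$, so they are $O(1)$. This proves (b). The descent already gave (a).

*The non-resonant case under (3).* The coordinates of $w$ and $w^\downarrow$ are $1+O(\eta)$ and $Q-1+O(\eta)$. During the descent, $E$ is applied only at positive points, so the coordinate stays in $(0,Q)$. Hence $q:=j+2$ satisfies $q-Q=O(\eta)$, and $q\ne Q$.

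Put $y_0=w$ and $y_{m+1}=y_m^+$. By (4), this sequence moves monotonically in steps of size $O(\eta)$, and its coordinate changes by a fixed nonzero amount at each step. Moreover, $E^{qm-1}T(w)=-1/y_m$.

If the sequence decreases, stop when $y_m\in[1/6,1/5]$, and let $g=E^{qm-1}T$. Then $g(w)\le-5<-w$, and (2) gives $g'(w)=N(g(w))/N(-w)>1$.

If it increases, stop when $y_m=\lambda+r$ with $r\in[1/6,1/5]$. Put $z=-1/y_m$, so that $Tz=E(\lambda+r)$. By (4), the word $g=E^{q-2}TE^{qm-1}T$ is admissible at $w$, and $g(w)=-1/r^+\le-4$. By (2),
$$g'(w)=\frac{N(z)}{N(-z)}\cdot\frac{N(g(w))}{N(-w)}>1,$$
because $z<0$ and $g(w)<-w<0$. ∎

We now assemble these words into a map $F:\Omega\to\Omega$. Follow each word of Lemma A.1(a) by enough copies of $T$ to return to $\Omega$. By compactness, $\Omega_0$ splits into finitely many intervals with the following property: on the closure of each, a single positive word is admissible, maps into $\Omega$, and has derivative above $1$. These words define $F$ on $\Omega_0$.

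In the resonant case, let $V(z)=z/(1-\lambda|z|)$. On $[-\eta,0]$ this is the word $U$. On $[0,\eta]$ it is the mirror word, in which $T$ is replaced by $T^{-1}$. For $0<|z|\le\eta$, let $m=m(z)$ be the first time that $|V^mz|>\eta$. On $\Omega\setminus\Omega_0$, apart from the point $\lambda$, set
$$F(\lambda+z)=V^mz+\lambda\,\mathbf 1[z<0].$$

**Lemma A.2.** *There are $\Lambda>1$ and $C$ such that $F'\ge\Lambda$ on every branch, and*
$$\int_\Omega f\circ F^m\le C\int_\Omega f\qquad\text{for all }m\ge0\text{ and }f\ge0.\tag{5}$$

*Proof.* We use the following theorem of Rychlik (1983). Let an interval map be monotone and $C^1$ on each of at most countably many open intervals, which cover its domain up to a countable set. Consider the function equal to $1/|F'|$ on these intervals and $0$ elsewhere. If it has supremum below $1$ and bounded variation, then the powers of the transfer operator are uniformly bounded on functions of bounded variation. Applying this to the constant function gives (5).

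Each branch of $F$ is a Möbius map, so $1/F'$ is monotone on it. There are finitely many branches in $\Omega_0$. Outside $\Omega_0$ there are at most two for each $m\ge1$, and on them
$$F'=(1+m\lambda|V^mz|)^2\ge(1+m\lambda\eta)^2.$$
The suprema of $1/F'$ over the branches are therefore summable and bounded away from $1$. ∎

The next lemma says that a change of scale which almost respects both maps is almost the identity. Put $\mathcal R=\{1/L\le|z|\le L\}$.

**Lemma A.3.** *Let $(\Phi,\lambda',\varepsilon)$ run through a sequence with $\varepsilon\to0$, where $\Phi:[-L,L]\to\mathbb R$. Suppose that, for a fixed $K_1$, the slopes of $\Phi$ lie in $[1/K_1,K_1]$ and $z\Phi(z)\ge1/K_1$ on $\mathcal R$. Suppose also that*
$$\int_{-L}^{L-\lambda}|\Phi(z+\lambda)-\Phi(z)-\lambda'|\,dz=O(\varepsilon),\tag{6}$$
$$\int_{\mathcal R}|\Phi(Sz)-S\Phi(z)|\,dz=O(\varepsilon).\tag{7}$$
*Then $\lambda'-\lambda=O(\varepsilon)$ and $\int_{-L}^L|\Phi(z)-z|\,dz=O(\varepsilon^\kappa)$.*

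*Proof.* Put $e(z)=\Phi(z)-z$ and $\Delta=\lambda'-\lambda$. For a word $g$, let $g_\mu$ be the same word with $\lambda$ replaced by $\mu$.

The integrands in (6) and (7) are uniformly Lipschitz, so they tend to zero uniformly. Also, $\Phi$ stays away from $0$ wherever $S$ is applied. By induction on the length, every fixed word $g$ that is admissible on a compact interval $J$ therefore satisfies
$$\Phi\circ g-g_{\lambda'}\circ\Phi\to0\ \text{ uniformly on }J,\qquad\|\Phi\circ g-g_{\lambda'}\circ\Phi\|_{L^1(J)}=O(\varepsilon).\tag{8}$$

**Step 1: $e\to0$ uniformly and $\Delta\to0$.** By the Arzelà–Ascoli theorem, it suffices to show that every subsequential limit $(\Psi,\mu)$ of $(\Phi,\lambda')$ equals $(\mathrm{id},\lambda)$. Such a $\Psi$ is bi-Lipschitz, $\mu>0$, and $\Psi\circ g=g_\mu\circ\Psi$ wherever $g$ is admissible.

Let $a\in(0,1)$ solve $a(a+\lambda)=1$. The word $h=ST^{-1}ST$ moves $a$ along
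$$a\mapsto1/a\mapsto-a\mapsto-1/a\mapsto a.$$
It is admissible because $1/a<1+\lambda$, and $h'(a)=a^4$.

Put $b=\Psi(a)>0$. Then
$$\mu=\Psi(-a)-\Psi(-1/a)=\frac1b-\frac1{b+\mu},$$
so $b(b+\mu)=1$ and $h_\mu'(b)=b^4$. A bi-Lipschitz conjugacy preserves the exponential rate of convergence to an attracting fixed point. Hence $b=a$ and $\mu=\lambda$.

For all but countably many $w\in\Omega$, every iterate $F^m$ is given at $w$ by an admissible word $g$. Since $\Psi g=g\Psi$ near $w$, we have $g'(\Psi w)\ge K_1^{-2}g'(w)$. The Möbius identity $(gy-gw)^2=g'(y)g'(w)(y-w)^2$ then gives
$$|\Psi(gw)-gw|\ge K_1^{-1}\Lambda^m|\Psi(w)-w|.$$
The left side is bounded, so $\Psi(w)=w$. By continuity and translation, $\Psi$ is the identity on $[-L,L]$.

**Step 2: linearization.** Apply (8) and the mean value theorem to the finitely many words that define $F$ on $\Omega_0$. For $w\in\Omega_0$ we obtain
$$e(Fw)=a(w)e(w)+b(w)\Delta+r(w),\qquad\|r\|_1=O(\varepsilon).\tag{9}$$
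By Step 1, the coefficients $a$ and $b$ converge uniformly to $g'$ and $\partial_\lambda g$. For a positive word, the chain rule gives $\partial_\lambda g>0$. Hence, eventually, $\Lambda_1\le a\le C$ and $1/C\le b\le C$ for some $\Lambda_1>1$.

**Step 3: the non-resonant case.** Solve (9) for $e(w)$ and iterate. This gives $e=-\Delta\Sigma-\tilde r$ on $\Omega$, where
$$\Sigma=\sum_{m\ge0}\frac{b\circ F^m}{\prod_{l=0}^m a\circ F^l},\qquad|\tilde r|\le\sum_{m\ge0}\Lambda_1^{-m}\,|r|\circ F^m.$$
The function $\Sigma$ is positive and bounded, and $\|\tilde r\|_1=O(\varepsilon)$ by (5).

The mirror image $-\Phi(-z)$ satisfies the same hypotheses with the same $\lambda'$. Let $\check\Sigma$ be its series. Adding the two identities and integrating gives
$$\int_\Omega e-\int_{-\Omega}e=-\Delta\int_\Omega(\Sigma+\check\Sigma)+O(\varepsilon).$$
On the other hand, (6) gives
$$\int_\Omega e-\int_{-\Omega}e=\int_{-\eta-\lambda}^{\eta}\big(e(z+\lambda)-e(z)\big)\,dz=(2\eta+\lambda)\Delta+O(\varepsilon).$$
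The two coefficients of $\Delta$ have opposite signs. Therefore $\Delta=O(\varepsilon)$, and then $\|e\|_{L^1(\Omega)}=O(\varepsilon)$.

**Step 4: the resonant case.** Apply (8) to $g=E^q$ on $[\lambda+1,\lambda+2]$. Since $g_\lambda$ is the identity and $g$ is positive, $|g_{\lambda'}\Phi-\Phi|\ge|\Delta|/C$ there. Hence $\Delta=O(\varepsilon)$, and (8) also holds with $g$ in place of $g_{\lambda'}$.

Next we bound $e_0=\Phi(0)$, which tends to zero. Fix a small $c_0=c_0(K_1)$. For $|z|\le c_0|e_0|$ we have $|\Phi(z)|\ge|e_0|/2$. So, eventually,
$$|U\Phi(z)-\Phi(z)|\ge e_0^2/8,\qquad|\Phi(Uz)-\Phi(z)|\le4K_1z^2\le e_0^2/16.$$
Integrating and using (8) for $U$ yields $e_0=O(\varepsilon^{1/3})$.

Put $\omega=\max\{\varepsilon^{1/3},K_1|e_0|\}$. Then $\Phi(z)$ has the sign of $z$ for $|z|>\omega$, and
$$\int_{|z|\le\omega}|e|=O(\omega^2)=O(\varepsilon^{2/3}).\tag{10}$$

For $\omega<|z|\le\eta$, define $r_V(z)=|\Phi(z)-V^{-1}\Phi(Vz)|$, where $V^{-1}(y)=y/(1+\lambda|y|)$. Since $\Phi(Vz)$ has the sign of $z$, (8) for $U$ and its mirror word gives $\int r_V=O(\varepsilon)$.

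The map $V^{-1}$ is 1-Lipschitz. For two points of the same sign, one of which has modulus above $\eta$, it divides their distance by at least $1+\lambda\eta$. Telescoping with $m=m(z)$ gives
$$|e(z)|\le\frac{|e(V^mz)|}{1+\lambda\eta}+\sum_{j<m}r_V(V^jz).\tag{11}$$
After the substitutions $y=V^jz$, the integral of the last sum is at most
$$\int_{\omega<|y|\le\eta}r_V(y)\sum_{j\ge0}(1+j\lambda|y|)^{-2}\,dy=O(\varepsilon/\omega)=O(\varepsilon^{2/3}).$$
By (5) and (6), the translations by $\lambda$ in the definition of $F$ add errors of integral $O(\varepsilon)$. Combining (9), (10), and (11), we get, for some $\Lambda_2>1$,
$$|e|\le\Lambda_2^{-1}\,|e|\circ F+\bar r\ \text{ a.e. on }\Omega,\qquad\bar r\ge0,\qquad\|\bar r\|_1=O(\varepsilon^{2/3}).$$
Iterating and using (5) gives $\|e\|_{L^1(\Omega)}=O(\varepsilon^{2/3})$.

In both cases, (6) and $\Delta=O(\varepsilon)$ extend the bound from $\Omega$ to $[-L,L]$. ∎

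It remains to extract such a change of scale from an arbitrary score.

**Lemma A.4.** *Under the hypotheses of Theorem 3.2, for small $\varepsilon$ there is $\varphi:I\to[-1,1]$ with slopes in $[K^{-2},K^2]$ such that*
$$\mathbb E|v-\varphi(u)|=O(\varepsilon),\tag{12}$$
$$\int_{I\cap(I-t)}|\varphi(z+t)-\varphi(z)-t'|\,dz=O(\varepsilon),\tag{13}$$
$$\int_{\sqrt{|\tau|}\,\mathcal R}|\varphi(z)\varphi(\tau/z)-\tau'|\,dz=O(\varepsilon).\tag{14}$$
*The constants depend only on $(\tau,t,\rho,K)$.*

*Proof.* Let $G_u$ be the distribution function of $u$, and let $G$ be the $K$-regular distribution function that approximates that of $v$. Put $\varphi=G^{-1}\circ G_u$.

Given $x$, let $\nu(x)$ be the sum of three conditional disagreement probabilities: for $A^*$ with $x$ first, for $B^*$ with $x$ first, and for $B^*$ with $x$ second. Then $\mathbb E\nu\le2\varepsilon$. Below, $u'$ and $v'$ are the values at the random partner of $x$.

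Note that $\rho>L\sqrt{|\tau|}>t$. Put $c_0=\min\{t,(\rho-t)/2,\rho-L\sqrt{|\tau|}\}$, and call $z\in I$ *interior* if it is at least $c_0$ from both ends of $I$. Let $z$ be interior. Suppose that $\{u'>z\}$ differs from $\{v'>y\}$, or from $\{v'\ge y\}$, by an event of probability at most $\nu$. Then $|G(y)-G(\varphi(z))|\le\nu+\varepsilon$, so the density bounds give
$$\min\{|y-\varphi(z)|,1\}\le C(\nu+\varepsilon).\tag{15}$$

Apply (15) to $B^*$ in both positions:
$$|v+t'-\varphi(u+t)|\le C(\nu+\varepsilon)\ \text{ if }u\le c_0,\qquad|v-t'-\varphi(u-t)|\le C(\nu+\varepsilon)\ \text{ if }u\ge-c_0.\tag{16}$$
Thus the increasing functions $\varphi(z+t)-t'$ and $\varphi(z-t)+t'$ differ by $O(\varepsilon)$ at some point of $[-c_0,c_0]$. Join them there, shifting the second by this difference. The result is an increasing $\psi$ with $\mathbb E|v-\psi(u)|=O(\varepsilon)$.

Since $\psi$ and $\varphi$ are both increasing, $\mathbb E|\psi(u)-\varphi(u)|$ equals the 1-Wasserstein distance between the laws of $\psi(u)$ and $\varphi(u)$. This is at most $\mathbb E|\psi(u)-v|+2\varepsilon$, which proves (12). Then (16) and the lower density bound give (13).

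Now let $u(x)\in\sqrt{|\tau|}\,\mathcal R$, so that $z=\tau/u(x)$ is interior. Put $\iota=\operatorname{sign}u(x)$. Taking complements if $\iota=-1$, the event $\{u'>z\}$ differs by probability at most $\nu(x)$ from an event
$$H=\{\iota\,v(x)v'>\iota\tau'\}\quad\text{or}\quad H=\{\iota\,v(x)v'\ge\iota\tau'\}.$$
We claim that
$$|v(x)\varphi(z)-\tau'|\le C(\nu(x)+\varepsilon).\tag{17}$$
The left side is at most $2$. If $\iota v(x)>0$, the claim follows from (15) with $y=\tau'/v(x)$.

Otherwise $\mathbf 1_H$ is nonincreasing in $v'$, so $\operatorname{Cov}(v',\mathbf 1_H)\le0$. But by (12), $\operatorname{Cov}(v',\mathbf 1[u'>z])$ is at least a positive constant for small $\varepsilon$. The two covariances differ by at most $2\nu(x)$. So $\nu(x)$ is bounded below, and (17) holds again. Finally, (12) and (17) give (14). ∎

*Proof of Theorem 3.2.* If the theorem fails, there is a sequence of examples with $\varepsilon\to0$ and $\operatorname{Err}/\varepsilon^\kappa\to\infty$. Pass to a subsequence along which $\varphi\to\varphi_\infty$ uniformly on $[-\rho,\rho]$ and $\tau'\to\tau_\infty$. By (14),
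$$\varphi_\infty(z)\varphi_\infty(\tau/z)=\tau_\infty\qquad\text{on }\sqrt{|\tau|}\,\mathcal R.$$
Since $\varphi_\infty$ is strictly increasing, $\tau_\infty\ne0$, and $\varphi_\infty$ has no zero on this set.

- If $\tau>0$, taking $z=\pm\sqrt\tau$ shows that $\tau_\infty>0$ and $\varphi_\infty(\pm\sqrt\tau)=\pm\sqrt{\tau_\infty}$.
- If $\tau<0$, then for $z>0$ the function $\varphi_\infty(\tau/z)$ increases while $1/\varphi_\infty(z)$ decreases. So $\tau_\infty<0$, and $\varphi_\infty(\tau/z)<0<\varphi_\infty(z)$.

In both cases $\tau_\infty$ has the sign of $\tau$, and $\varphi_\infty(z)$ has the sign of $z$ on this set. Define
$$\phi(z)=\frac{\varphi(\sqrt{|\tau|}\,z)}{\sqrt{|\tau'|}},\qquad\check\phi(z)=-\phi(-z),\qquad\Phi=\max\{\phi,\check\phi\},\qquad\lambda'=\frac{t'}{\sqrt{|\tau'|}}.$$
By (13), both $\phi$ and $\check\phi$ satisfy (6), and hence so does $\Phi$.

By (14), the pair $(\phi\circ S,\check\phi\circ S)$ equals $(S\phi,S\check\phi)$ if $\tau<0$, and $(S\check\phi,S\phi)$ if $\tau>0$, up to $O(\varepsilon)$ in $L^1(\mathcal R)$. The map $S$ is increasing on each half-line, so it commutes with the maximum of two numbers of the same sign. Thus $\Phi$ satisfies (7), and eventually all hypotheses of Lemma A.3.

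Since $-\Phi(-z)\le\phi(z)\le\Phi(z)$, that lemma gives
$$\int_{-L}^L\left|\frac{\phi(z)}{\lambda'}-\frac z\lambda\right|dz=O(\varepsilon^\kappa).$$
Equivalently, $\varphi(z)/t'-z/t$ has $L^1$ norm $O(\varepsilon^\kappa)$ on $[-L\sqrt{|\tau|},L\sqrt{|\tau|}]$. The thresholds $t'$ stay bounded away from zero, so finitely many applications of (13) extend this bound to $I$. With (12) we obtain $\operatorname{Err}=O(\varepsilon^\kappa)$, a contradiction. ∎

### A.3. Proof of Theorem 3.3

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a fixed number of families of VC dimension at most $d$, with probability at least $1-\delta$, all their members $Z$ satisfy
$$|\mathbb P_n(Z)-\mathbb P(Z)|\le C\big(\sqrt{\mathbb P(Z)r_n}+r_n\big),\tag{18}$$
where $\mathbb P_n$ is the empirical measure and $C$ is absolute.

First apply (18) to the sets $\{v(x)\in J\}$ and their complements. For large $C_1$, each of $\mathbb P(Z)$ and $\mathbb P_n(Z)$ is at most twice the other plus $h_n/(8K)$. Partitioning $I$ into cells shows that $u$ is spread.

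Conversely, let $v$ be spread. Each of its cells has probability in $[h_n/(16K),11Kh_n]$, and the probability outside the cells is at most $h_n/(8K)$. Condition on the cells, and distribute each cell's mass uniformly over that cell. The resulting law shows that $v$ is $(32K,O(Kh_n))$-regular.

Next, split the set where a candidate disagrees with $A^*$ according to whether $A=A^*$ or $A\ne A^*$. Both resulting families have VC dimension at most $d$. The difference of their empirical masses is the candidate's empirical excess error for $A$ over the truth. The same applies to $B$.

The truth is feasible, so the estimator has nonpositive total empirical excess error. By (A2) and (18), $D=D(\hat v,\hat\tau,\hat t)$ satisfies
$$\beta(D/2)^{1+\gamma}\le C\big(\sqrt{Dr_n}+r_n\big).$$
Hence $D=O(r_n^{1/(1+2\gamma)})$. Theorem 3.2, applied with $32K$, gives the first bound. Inequality (1), applied to $(t/\hat t)\hat v$, gives the second. ∎

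### A.4. Proof of Theorem 3.4

**The noise.** Suppose that the clean answers of all candidate functions agree outside a set $Z_0$ of pairs with $\mathbb P(Z_0)\le\varepsilon\le1/2$. Let the answers be clean outside $Z_0$. On $Z_0$, flip each answer independently with probability $(1-\beta\varepsilon^\gamma)/2$.

To verify (A2), put $a=\mathbb P(Z\setminus Z_0)$ and $b=\mathbb P(Z\cap Z_0)$. We need $a+\beta\varepsilon^\gamma b\ge\beta(a+b)^{1+\gamma}$. This holds at $a=0$ and at $a=1-b$, and hence in between by convexity.

If the clean answers of two candidates differ with probability at most $\varepsilon'$, the Kullback–Leibler divergence between their samples is $O(n\varepsilon'\varepsilon^{2\gamma})$. We use this with Pinsker's inequality and the standard two-point and Assouad arguments (Tsybakov, 2009, Chapter 2).

**Part (a).** Let $x=(z,j)$, where $z$ is uniform on $[-\rho_1,\rho_1]$ as in Section A.1. Independently, $j\in\{0,\dots,k\}$ takes each nonzero value with probability $\varepsilon/(2k)$. Let $\mathcal G$ consist of the functions $\xi_jz$ with $\xi_0=1$ and $\xi_1,\dots,\xi_k\in\{-1,1\}$. All of them satisfy (A1).

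Each of the three set families produces at most $2^k(m+1)^2$ patterns on $m$ points. So the complexity is at most $d$ for some $k$ of order $d$.

Let $Z_0$ be the set of pairs having a member with $j\ne0$. Take $\varepsilon=c_0(k/n)^{1/(1+2\gamma)}$ with small $c_0$. Changing one sign affects pairs of probability at most $\varepsilon/k$, so it changes the law of the sample by at most $1/2$ in total variation.

Under uniformly random signs, any sign estimator therefore makes at least $k/4$ mistakes on average. It thus makes at least $k/8$ mistakes with probability at least $1/8$. Given an estimator of $u/t$, choose the closer sign for each $j$. Each mistake then forces an error of order $\varepsilon/k$, which proves (a).

When $\gamma=0$, a given $j\ne0$ appears in the sample with probability at most $c_0$. So the same total variation bound holds even with exact soft labels.

**Part (b).** Use the normalized scale, with $M=1/\sqrt{|\tau|}$ and $J(z)=\operatorname{sign}(\tau)/z$. Let $\Gamma\subset\mathrm{SL}_2(\mathbb R)$ be generated by the matrices of $T$ and $S$. For resonant $\lambda$, this group is discrete (Hecke, 1936). In a discrete group containing $T$, every nonzero lower-left entry has modulus at least $1/\lambda>1/2$ (Shimizu, 1963), and every upper triangular element has diagonal entries $\pm1$.

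A *cusp* is a ratio $p=a/b$, where $(a,b)$ is the first column of an element of $\Gamma$ and $b\ne0$. Its height $H_p=|b|\ge1/2$ is well defined by the second fact. The first fact, applied to $g_1^{-1}g_2$, shows that distinct cusps satisfy
$$|p-p'|\ge\frac1{2H_pH_{p'}}.\tag{19}$$
The set of cusps contains $0$, with $H_0=1$. It is invariant under $p\mapsto p\pm\lambda$ and $p\mapsto-p$, which preserve heights. For a cusp $p\ne0$, the point $Jp$ is a cusp with $H_{Jp}=|p|H_p$.

By (19), a bounded interval contains $O(Y^2)$ cusps of height at most $Y$. Over such an interval,
$$\sum_pH_p^{-6}<\infty,\qquad\sum_{H_p\ge Y}H_p^{-4}=O(Y^{-2}).\tag{20}$$

Let $f$ be a nonzero odd function, supported in $[-1,1]$, with Lipschitz constant $1/2$. For small $\omega>0$, put
$$\varrho_p=\frac{\omega}{H_p^2},\qquad e_p(z)=\varrho_p\,f\!\left(\frac{z-p}{\varrho_p}\right),\qquad e=\sum_{H_p\le\omega^{-1/2}}e_p,\qquad\phi(z)=z+e(z).$$
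By (19), the supports in this sum are disjoint when $\omega<1/64$. Hence $\phi$ has slopes in $[1/2,3/2]$ and $\|e\|_\infty=O(\omega)$.

As in Section A.1, let $u_0$ be the identity and let $u_1$ be the rescaled $\phi$. The term $p=0$ makes their $L^1$ distance at least a constant times $\omega^2$. They give the same $B^*$, since $e$ is $\lambda$-periodic.

For small $\omega$, they give the same $A^*$ when $|z|<1/M$, because both products then have modulus below $1$. For $1/M\le|z|\le M$, the answers differ only if $z'$ lies between $Jz$ and $\phi^{-1}(J\phi(z))$. The disagreement probability is therefore at most a constant times
$$\int_{1/M\le|z|\le M}\Big(|e(Jz)-J'(z)e(z)|+e(z)^2\Big)\,dz.\tag{21}$$
Only cusps with $1/(2M)\le|p|\le2M$ contribute. There are three contributions.

- The integral of $e^2$ is $O(\sum_p\varrho_p^3)=O(\omega^3)$, by (20).
- Suppose both $p$ and $Jp$ occur in the sum. Since $\varrho_{Jp}=|J'(p)|\varrho_p$ and $f$ is odd, Taylor expansion gives $e_{Jp}(Jz)-J'(z)e_p(z)=O(\varrho_p^2)$. This function is supported on an interval of length $O(\varrho_p)$. The total is again $O(\omega^3)$.
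- Suppose exactly one of $p$ and $Jp$ occurs. Then $H_p\ge\omega^{-1/2}/(2M)$, and the term contributes $O(\varrho_p^2)$. By (20), the total is $O(\omega^3)$.

Thus (21) is $O(\omega^3)$. Let $Z_0$ be the disagreement set, take $\varepsilon=c_0n^{-1/(1+2\gamma)}$, and take $\omega$ to be a small multiple of $\varepsilon^{1/3}$. The two samples are within $1/2$ in total variation, while the two targets are at distance at least of order $\varepsilon^{2/3}$. This proves (b), with $\mathcal G=\{u_0,u_1\}$.

When $\gamma=0$, the sample meets $Z_0$ with probability at most $c_0$, so no noise is needed. ∎

### A.5. Proof of Corollary 3.5

By (18) for intervals, with probability at least $1-\delta$ the vector $(u(x_i))_i$ is spread, with cells that partition $I$. It reproduces all the answers. Condition on this event.

Draw an index $i$ uniformly, and draw $\tilde u$ uniformly from the cell containing $u(x_i)$. Then $\tilde u$ is $8K$-regular on $I$, and $|\tilde u-u(x_i)|\le2h_n$.

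For two independent draws, replacing $u$ by $\tilde u$ changes a clean answer only if $\tilde u'-\tilde u$ is within $4h_n$ of $t$, or $\tilde u\tilde u'$ is within $4h_n$ of $\tau$. Since $\tau\ne0$, this has probability $O(h_n)$. The two indices coincide with probability $1/n$.

Hence any spread vector that reproduces the answers has disagreement $O(h_n)$ relative to $\tilde u$. It is also $(8K,O(h_n))$-regular. Theorem 3.2, applied on the space of pairs $(i,\tilde u)$, completes the proof. ∎

## B. Discussions

### B.1. Limitations

The constant in Theorem 3.2 comes from a compactness argument and is not explicit. We have not optimized $L_0$, and we do not classify the narrow ranges that violate (A3). At resonant ratios, the bounds match in $n$, but the optimal dependence on $d$ remains open. The lower bounds in Theorem 3.4 concern the posterior, so the classification risk may converge faster.

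Unlike the bounds for unbiased risk estimators, Theorem 3.3 assumes that the model class contains the posterior and that the posterior values have a regular distribution. It also assumes that all answers share the same two thresholds. The estimator needs the density bound $K$ and solves a nonconvex problem. We make no claim about its running time and report no experiments.
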